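# Optimality tests and quadratic convergence for piecewise smooth objectives from function values alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank and Walther showed that local optimality of a piecewise smooth function can be checked by linear algebra, provided its abs-normal form is known and satisfies the linear independence kink qualification (LIKQ). We show that the form need not be known.

Assume LIKQ, and assume one direction is available in the interior of a cone that satisfies their nonredundancy condition. Generically, almost every direction will do. Then $O(n^2\log(n\kappa/\varepsilon)+n^3)$ function values yield, with probability $1-\varepsilon$, an abs-normal form of the directional derivative with error $\varepsilon$. Here $\kappa$ is a given bound on a condition number. The count holds for every switching depth, although up to $2^n$ pieces meet at the point. The reconstruction provides $2n$ directions that suffice for testing first order minimality.

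From this we build a derivative-free method for objectives whose Clarke stationary points are quantitatively nondegenerate, a generic property on compact level sets. With high probability it passes all nonminimal stationary points within a number of evaluations polynomial in $n$ and the nondegeneracy constants. It then converges R-quadratically to a strict local minimizer. Neither convexity nor Clarke regularity is assumed. Without LIKQ, or without the initial direction, the first order test can require exponentially many evaluations.

**Keywords:** Abs-normal form, LIKQ, nonredundancy, oracle complexity, derivative-free optimization, spurious stationary points, quadratic convergence, $\mathcal{VU}$ decomposition

## 1 Introduction and assumptions

Nesterov's piecewise linear Rosenbrock variant

$$\varphi(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big| \tag{1}$$

has one local minimizer and $2^{n-1}-1$ further Clarke stationary points [15]. At each of the latter, a random direction leads downhill with probability $2^{-\Omega(n^2)}$, as we verify in Section 4. Griewank and Walther [13] obtain a descent direction by linear algebra. Their optimality conditions apply to every objective in abs-normal form that satisfies LIKQ. Without a qualification, testing first order minimality is co-NP-complete [23].

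The conditions of [13] require access to the evaluation procedure of $\varphi$. That paper anticipates a superlinearly convergent solver and remarks that it would use far more information than the classical oracle supplies. We ask whether this additional information is necessary. Under the two structural assumptions of [13], LIKQ and nonredundancy, we find that a single suitable direction and a bound on the conditioning can replace it.

Existing black-box methods provide either a weaker conclusion or a narrower class of objectives. Direct search [1] and randomized smoothing [19] aim at Clarke stationarity or its Goldstein relaxation, which does not exclude the spurious points of (1). For general Lipschitz functions, even getting near an approximately stationary point takes exponentially many oracle calls [17]. Efficient escape from strict saddles is known for smooth [9] and weakly convex [7] objectives.

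Superlinear rates are known for the serious steps of the convex $\mathcal{VU}$ algorithm [20] and for sharp minima with known optimal value [4]. The results closest to ours concern maxima of smooth functions and use second or higher derivatives. Lewis and Wylie [18] prove local quadratic convergence, starting with one point in each active piece. Gebken and Ulbrich [10] obtain superlinear convergence with an inner loop bounded by the number of pieces. The objectives considered here need not be of max-type and may have $2^n$ active pieces.

Our reconstruction is also related to the extraction of ReLU networks from queries. Milli et al. [21] treat one hidden layer with independent weights, which corresponds to LIKQ with switching depth one. Daniely and Granot [6] give polynomial bounds for a class of networks with two hidden layers. Reading the dependence between neurons from the bending of their kink surfaces is an idea of [3, 22], where it is applied to deep networks without a polynomial worst-case guarantee. We handle arbitrary depth, but only for kinks that meet in one point and satisfy LIKQ there.

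The rest of this section fixes the assumptions. Section 2 rewrites the piecewise linearization relative to one of its cones. The central Section 3 recovers it from function values (Proposition 1). Section 4 adds curvature information, proves the global result (Proposition 3), shows that its assumptions are generic, and gives an application and lower bounds. Section 5 closes with a summary.

### Objectives in abs-normal form

As in [11, 13], let $\varphi(x)=f(x,|z|)$, where $z\in\mathbb R^s$ solves

$$z=F(x,|z|). \tag{2}$$

The functions $F$ and $f$ are $C^3$ on $\mathbb R^{n+s}$, and $F_i$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$. The representation is *localized* at $x^*$ if $F(x^*,0)=0$. Near $x^*$ this can always be arranged by eliminating the switching variables that do not vanish there [13, Section 4].

Consider a localized representation. For $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$, let $z^\sigma(x)$ solve $z=F(x,\Sigma z)$, and put $\varphi^\sigma=f(x,\Sigma z^\sigma)$. Every point satisfies $\Sigma z^\sigma\ge0$ for some $\sigma$, and there $\varphi=\varphi^\sigma$.

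Let $Z,L$ and $a^\top,b^\top$ be the partial derivatives of $F$ and $f$ at $(x^*,0)$. The directional derivative $\psi(d)=\varphi'(x^*;d)$ is

$$\psi(d)=a^\top d+b^\top|\zeta|,\qquad \zeta=Zd+L|\zeta|. \tag{3}$$

We write

$$W_\sigma=\Sigma\nabla z^\sigma(x^*)=(\Sigma-L)^{-1}Z,\qquad g_\sigma=\nabla\varphi^\sigma(x^*)=a+W_\sigma^\top b.$$

On the cone $K_\sigma=\{d:W_\sigma d\ge0\}$ we have $|\zeta|=W_\sigma d$ and $\psi(d)=g_\sigma^\top d$. The rate of steepest descent is

$$\chi=\max_{\|d\|\le1}\,\big(-\psi(d)\big),$$

and $x^*$ is *first order minimal* if $\chi=0$.

### Witness directions

LIKQ means that $Z$ has full row rank. Nonredundancy [13, Definition 1] means that $(\Sigma-L^\top)^{-1}b$ has no zero component for at least one $\sigma$. We then also call $\sigma$ and $K_\sigma$ nonredundant. The next definition makes both properties quantitative. Here $e$ is the vector of ones and $A^+$ is the pseudoinverse of $A$.

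**Definition 1 (Witness).** *Let $\kappa\ge2$. A unit vector $d_0$ is a $\kappa$-witness at $x^*$ if $\varphi$ has a localized representation on the ball $B(x^*,1/\kappa)$ such that:*

- *(W1) for all $\sigma$, the derivatives of orders one to three of $\varphi^\sigma$ and $z^\sigma$ have norm at most $\kappa$ on this ball;*
- *(W2) for all $\sigma$, the matrix $W_\sigma$ has full row rank and $\|W_\sigma^+\|\le\kappa$;*
- *(W3) for one $\sigma$, we have $|(\Sigma-L^\top)^{-1}b|\ge e/\kappa$ and $W_\sigma d_0>e/\kappa$.*

Under LIKQ, every unit vector in the interior of a nonredundant cone is a witness for some $\kappa$. If $b$ avoids finitely many hyperplanes, all cones are nonredundant, so almost every direction qualifies.

Our algorithms never see the representation, which may therefore depend on $d_0$. For example, let $\varphi=\max(f_0,\dots,f_s)$, with all $f_k$ active and affinely independent gradients. Writing $y^-=\max(-y,0)$, we have

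$$\varphi=f_0+\sum_{k=1}^s v_k,\qquad v_k=\Big(f_0-f_k+\sum_{j<k}v_j\Big)^-. \tag{4}$$

In this representation the cone on which $f_0$ dominates is nonredundant. Any piece can take the role of $f_0$, so again almost every direction is a witness.

### Conventions

Put $\Lambda=n\kappa$. The letter $c$ denotes absolute constants, which may differ between occurrences.

- We write $A\lesssim B$ for $A\le\Lambda^cB$, and $A=O_*(B)$ for $\|A\|\lesssim B$.
- The hypothesis $\omega\ll1$ means $\omega\le\Lambda^{-c}$ for a sufficiently large $c$.
- In evaluation counts, $O(\cdot)$ hides absolute constants only.

Algorithms are given $n$ and $\kappa$, but not $s$. They use real arithmetic, random sampling and standard matrix decompositions. Their remaining work is polynomial in $n$ and the number of evaluations. We repeatedly use that a uniformly random unit vector $u$ satisfies $\Pr(|w^\top u|\le t\|w\|)\le\sqrt n\,t$ for $w\ne0$.

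## 2 The linearization relative to a witness

Throughout Sections 2 and 3, $d_0$ is a $\kappa$-witness and $\sigma$ is the signature in (W3). We first express $\psi$ through its deviation from the linear function valid on $K_\sigma$. This is a variant of the complementarity formulation in [12].

**Lemma 1 (Normal form).** *There are $g\in\mathbb R^n$, $m\in\{-1,1\}^s$, a strictly lower triangular $N$, and a matrix $W$ with independent rows $w_i^\top$ such that $K_\sigma=\{d:Wd\ge0\}$ and*

$$\psi(d)=g^\top d+h(Wd),\qquad h(y)=m^\top v(y),\qquad v=(y+Nv)^-. \tag{5}$$

*The norms of $g,W,W^+,N$ and the Lipschitz constant of $v$ are $\lesssim1$, and $w_i^\top d_0\gtrsim1$ for all $i$.*

*Proof.* Put $\xi=\Sigma\zeta$, so that $|\zeta|=\xi+2\xi^-$. Substitution in (3) gives

$$\xi=W_\sigma d+N_\sigma\xi^-,\qquad \psi(d)=g_\sigma^\top d+\mu^\top\xi^-,$$

where $N_\sigma=2(\Sigma-L)^{-1}L$ and $\mu=2\Sigma(\Sigma-L^\top)^{-1}b$. With $D=\operatorname{diag}|\mu|$, set

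$$g=g_\sigma,\quad W=DW_\sigma,\quad N=DN_\sigma D^{-1},\quad v=D\xi^-,\quad m=\operatorname{sgn}\mu.$$

This yields (5).

By (W1), $\xi$ and $\psi$ are $\kappa$-Lipschitz in $d$. By (W2), $\xi$ and $\mu^\top\xi^-$ have Lipschitz constants at most $\kappa^2$ and $2\kappa^2$ as functions of $W_\sigma d$. Move the $i$-th component of $W_\sigma d$ from $0$ to $-1$ while keeping the others very large. Then $\xi^-$ moves from $0$ to $e_i$, which shows $\|N_\sigma e_i\|\le\kappa^2$ and $|\mu_i|\le2\kappa^2$. Together with (W3), this gives all the bounds. $\square$

For $T\subset\{1,\dots,s\}$, define $v_T$ and $h_T$ on $\mathbb R^T$ by (5) with $N_{TT}$ and $m_T$. They arise from $v$ and $h$ by making the components of $y$ outside $T$ large, so they inherit the Lipschitz bounds. It follows that the value $\Lambda^c\|y_T\|$ is large enough for these components.

The subsystems are stable under changes of $N$. If $v'=(y+N'_{TT}v')^-$, then $v'=v_T(y+(N'-N)_{TT}v')$. Therefore

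$$\|v'-v_T(y)\|\lesssim\|N'-N\|\,\|y\|\qquad\text{if }\|N'-N\|\ll1. \tag{6}$$

That the piecewise linearization has an error of second order is known from [11]. We need the constant to be polynomial.

**Lemma 2 (Difference quotients).** *If $\rho\ll1$, $\|x-x^*\|\le\rho^2$ and $\|d\|\le1$, then*

$$\frac{\varphi(x+\rho d)-\varphi(x)}{\rho}=\psi(d)+O_*(\rho).$$

*Proof.* Since $\varphi$ is $\kappa$-Lipschitz on $B(x^*,1/\kappa)$, we may take $x=x^*$. Choose $\sigma'$ with $\Sigma'z^{\sigma'}(x^*+\rho d)\ge0$. By (W1), the quotient equals $g_{\sigma'}^\top d+O_*(\rho)$, and the negative part of $W_{\sigma'}d$ is $O_*(\rho)$. By (W2), $d$ lies within $O_*(\rho)$ of $K_{\sigma'}$. Hence $\psi(d)=g_{\sigma'}^\top d+O_*(\rho)$. $\square$

## 3 Reconstruction of the localized problem

Fix $\omega\ll1$. By Lemma 2 and homogeneity we may suppose that $\psi(d)$ can be evaluated with an arbitrary error of modulus at most $\omega^8\|d\|$. We first find the walls of the witness cone, and then determine how they interact.

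### The walls of the witness cone

**Lemma 3 (Walls).** *With $O(n^2\log(1/\omega))$ evaluations, and except with probability $O_*(\omega\log(1/\omega))$, one obtains $s$, $m$, and approximations $\tilde g=g+O_*(\omega^3)$ and $\tilde W=W+O_*(\omega^3)$. The pairs $(\tilde w_i,m_i)$ are found in an unknown order.*

*Proof.* The cone $K_\sigma$ contains a ball of radius $\gtrsim1$ about $d_0$. Thus $n+1$ evaluations give $g$ with error $O_*(\omega^8)$. Afterwards $h(Wd)$ can be evaluated with error $O_*(\omega^8\|d\|)$.

*A membership test.* The function $h$ vanishes on $\mathbb R^s_+$, but it may have other zeros. If $y\notin\mathbb R^s_+$, then $v(y)\ne0$. For the last index $j$ with $v_j(y)>0$ we have

$$h(y)=-m_jy_j+\sum_{k<j}(m_k-m_jN_{jk})v_k(y),$$

and the sum depends only on $y_1,\dots,y_{j-1}$.

Let $y=W(d+\omega^6X)$, where $X$ is standard normal. Given the other components, $y_j$ is normal with standard deviation at least $\omega^6/\|W^+\|$. A union bound over $j$ gives

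$$\Pr\big(y\notin\mathbb R^s_+\text{ and }|h(y)|\le2\omega^7\big)\lesssim\omega.$$

Moreover $\Pr(\|X\|>1/\omega)\le n\omega^2$. Suppose $\|d\|\lesssim1$ and neither event occurs. Then $\|\omega^6X\|\le\omega^5$, and the computed value of $h(y)$ has modulus at most $\omega^7$ exactly when $d+\omega^6X\in K_\sigma$.

*A convex auxiliary function.* Put $\pi_i=-w_i/(w_i^\top d_0)$ and

$$\gamma(d)=\min\{t\ge0:d+td_0\in K_\sigma\}=\max(0,\pi_1^\top d,\dots,\pi_s^\top d).$$

Applied to $d+td_0$ with $0\le t\lesssim1$, the test establishes either $t\ge\gamma(d)-O_*(\omega^5)$ or $t\le\gamma(d)+O_*(\omega^5)$. For $\|d\|\le2$, bisection with $O(\log(1/\omega))$ tests therefore gives $\gamma(d)$ with error $O_*(\omega^5)$.

*Its gradients.* Suppose the $\pi_i$ with $i\in I$ are known with error $O_*(\omega^3)$, starting from $I=\emptyset$. Let $\Pi$ project orthogonally onto the complement of their span, and let $\tilde\Pi$ be its computed counterpart. The matrix of all $\pi_i$ has smallest singular value $\gtrsim1$. Hence $\tilde\Pi=\Pi+O_*(\omega^3)$, and the vectors $\Pi\pi_j$ for $j\notin I$, together with $0$, have mutual distances $\gtrsim1$.

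Draw a random unit vector $u$. Except with probability $O_*(\omega)$, the numbers $\pi_j^\top\Pi u$ for $j\notin I$, together with $0$, have mutual distances at least $\omega$. Evaluate $\gamma$ at $d=\pm\tilde\Pi u$.

If $I$ is complete, both values are $O_*(\omega^3)$ and we stop. Otherwise one computed value exceeds $\omega/2$. At that $d$, a single index $j\notin I$ attains the maximum, with a lead of $\omega-O_*(\omega^3)$. So $\gamma$ is linear on $B(d,\omega^2)$, and differences with step $\omega^2$ give $\pi_j$ with error $O_*(\omega^3)$. This error bound does not depend on the earlier errors. There are at most $n+1$ rounds, each with at most $n+2$ values of $\gamma$.

*Scaling.* Take the shortest $d$ with $\tilde\pi_i^\top d=1$ and $\tilde\pi_k^\top d=-\Lambda^c$ for $k\ne i$. For large $c$ we have $h(Wd)=m_i\,w_i^\top d_0+O_*(\omega^3)$. Since $w_i^\top d_0\gtrsim1$, this determines $m_i$ exactly and $w_i$ with error $O_*(\omega^3)$. $\square$

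### The order of the kinks

Through $d=\tilde W^+y$ we can now evaluate every $h_T(y)$ with error $O_*(\omega^3\|y\|)$. In the analysis the indices keep their true order, which the algorithm does not know. We write $h_{ij}(y_i,y_j)$ for $h_{\{i,j\}}$.

Fix $R=\Lambda^c\ge4$ with $|N_{jk}|\le R/4$ for all $j,k$. For $i\ne j$ define

$$t_{ji}=R-m_j\big(h_{ij}(-1,-R)-m_i\big).$$

Evaluating (5) gives

$$t_{ji}=N_{ji}\quad\text{if }i<j,\qquad t_{ji}=m_im_j\min(1,RN_{ij})\quad\text{if }j<i. \tag{7}$$

So $N$ can be read off once the order is known. However, the function does not always determine the order, as the symmetric example (4) shows. We therefore look for an index that *can serve* as the first one.

For $i\in T$ and $\bar m\in\{m,e\}$, the defect caused by placing $i$ first is

$$E^{\bar m}_{T,i}(y)=\bar m_T^\top v_T(y)-\bar m_iy_i^--\bar m_{T\setminus i}^\top\,v_{T\setminus i}\big((y_j+t_{ji}y_i^-)_{j\in T\setminus i}\big).$$

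Let $E_{ij}(y_i,y_j)$ and $E_{ijk}(y_i,y_j,y_k)$ denote $E^m_{T,i}$ for $T=\{i,j\}$ and $T=\{i,j,k\}$. Both can be computed from values of $h$. We call $i$ *$\tau$-admissible in $T$* if, for all $j\in T\setminus\{i\}$ and $k\in T\setminus\{i,j\}$,

$$|t_{ji}|\le R/2,\quad |E_{ij}(-1,0)|\le\tau,\quad |E_{ij}(-1,-\tfrac12)|\le\tau,\quad |E_{ijk}(-1,-1,-R)|\le\tau. \tag{8}$$

By (7), the smallest index in $T$ is $0$-admissible. The following lemma is the key step. It says that these tests on pairs and triples control all $2^{|T|}$ pieces.

**Lemma 4 (Removing one kink).** *If $i$ is $\tau$-admissible in $T$ and $\tau\ll1$, then $|E^{\bar m}_{T,i}(y)|\lesssim\tau\|y\|$ for all $y$ and both $\bar m\in\{m,e\}$.*

*Proof.* All indices below belong to $T$. We change $N$ and the numbers $t_k:=t_{ki}$ by $O_*(\tau)$ so that both defects vanish identically. The claim then follows from (6).

*Pairs.* For $j<i$ and $\vartheta\ge0$, direct evaluation gives

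$$E_{ij}(-1,-\vartheta)=m_j\min(\vartheta,t_j)-m_i\min(1,\vartheta N_{ij}).$$

Suppose first that $RN_{ij}\le1$. Then $t_j=m_im_jRN_{ij}$, and the test with $\vartheta=\frac12$ reads

$$\big|\min(\tfrac12,t_j)-t_j/(2R)\big|\le\tau.$$

Since $|t_j|\le R/2$, this forces $t_j<\frac12$, and then $|t_j|\le2\tau$ and $|N_{ij}|\le2\tau$.

Suppose next that $RN_{ij}>1$. Then $t_j=m_im_j$. The test with $\vartheta=0$ forces $t_j=1$, so $m_j=m_i$. The test with $\vartheta=\frac12$ then gives $|N_{ij}-1|\le2\tau$.

Let $P$ be the set of indices of the second kind. Round $N_{ij}$ and $t_j$ to $1$ for $j\in P$, and to $0$ for all other $j<i$.

*Triples.* Let $j\in P$ and $k>j$ with $k\ne i$. Consider the rounded subsystem on $\{i,j,k\}$ at $(y_i,y_j,y_k)=(-1,-1,-R)$. Its solution is

$$v_j=1,\qquad v_i=0,\qquad v_k=R-N_{kj}.$$

For $k<i$ this uses $N_{ik}\ge0$. The defect is therefore $m_k(t_k-N_{kj})$. By (6) and (8) it is $O_*(\tau)$, so we may replace $N_{kj}$ by $t_k$.

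Put $Q=P\cup\{i\}$ and $t_i=1$. The modified data have these properties:

- $N_{kj}=t_k$ whenever $j\in Q$ and $k>j$;
- $t_k=1$ and $m_k=m_i$ for $k\in Q$;
- $t_k=0$ and $N_{ik}=0$ for $k<i$ outside $Q$.

*The exact identity.* Use the modified data, and put $\theta=y_i^-$. Let $v$ solve the system on $T$ with argument $y$. Let $v'$ solve the system on $T\setminus\{i\}$ with arguments $y_k+\theta t_k$.

The equations with $k<i$ and $k\notin Q$ involve neither $\theta$ nor any variable from $Q$. Hence $v_k=v'_k$ for these $k$. For $j\in Q$ put

$$\hat y_j=y_j+\sum_{k<j,\;k\notin Q}N_{jk}v_k,$$

so that $\hat y_i=y_i$. Apply the identity $S+(\hat y_j+S)^-=\max(S,-\hat y_j)$ successively along $Q$, starting from $S=0$. Apply it also along $P$, starting from $S=\theta$. This gives

$$\sum_{j\in Q}v_j=\max\Big(0,\max_{j\in Q}(-\hat y_j)\Big)=\max\Big(\theta,\max_{j\in P}(-\hat y_j)\Big)=\theta+\sum_{j\in P}v_j'.$$

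An equation with $k>i$ sees $\theta$ and the variables from $Q$ only through $t_k$ times this common value. By induction, $v_k=v'_k$ for $k>i$ as well. Both $m$ and $e$ are constant on $Q$, so both defects vanish. $\square$

### First order minimality and descent directions

**Proposition 1 (Reconstruction from function values).** *There are an absolute constant $c$ and a randomized algorithm with the following property. Let $0<\varepsilon\le\frac12$. The algorithm is given a $\kappa$-witness at $x^*$ and a point $x$ with $\|x-x^*\|\le(\varepsilon/\Lambda)^c$. It uses*

$$O\big(n^2\log(\Lambda/\varepsilon)+n^3\big)$$

*values of $\varphi$, each with absolute error at most $(\varepsilon/\Lambda)^c$. With probability at least $1-\varepsilon$ it returns:*

1. *the number $s$ and a matrix $\tilde W$ with $\|\tilde W-W\|\le\varepsilon$ up to the order of the rows;*
2. *a piecewise linear abs-normal form $\tilde\psi$ with $s$ switching variables such that $|\tilde\psi(d)-\varphi'(x^*;d)|\le\varepsilon\|d\|$ for all $d$;*
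3. *a set $\mathcal D$ of $2n$ unit vectors such that $\tilde\chi=\max\big(0,\max_{d\in\mathcal D}(-\tilde\psi(d))\big)$ satisfies*

$$\tilde\chi-\varepsilon\le\chi\le\Lambda^c\tilde\chi+\varepsilon. \tag{9}$$

*Proof.* Let $\omega$ be a sufficiently high fixed power of $\varepsilon/\Lambda$. Apply Lemma 2 with $\rho=\omega^9$, and then Lemma 3. This proves the first assertion.

With $O(s^3)$ further evaluations, compute all quantities in (8) with error $O_*(\omega^3)$. They do not depend on $T$. Put $\tau=\omega^2$. Accept an index $i\in T$ if the computed $|\tilde t_{ji}|$ are at most $R/3$ and the computed defects are at most $\tau/2$ in modulus. The smallest index of $T$ is always accepted, and every accepted index is $\tau$-admissible.

Starting from the full index set, remove accepted indices $i_1,\dots,i_s$ one at a time. Let $\tilde N_{ji}=\tilde t_{ji}$ if $i$ was removed before $j$, and $\tilde N_{ji}=0$ otherwise. Define

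$$\tilde\psi(d)=\tilde g^\top d+m^\top\tilde v(\tilde Wd),\qquad \tilde v=(y+\tilde N\tilde v)^-.$$

This is an abs-normal form in the order $i_1,\dots,i_s$.

Let $y^{(l)}$ be the restriction of $y+\sum_{k<l}\tilde v_{i_k}\tilde Ne_{i_k}$ to $\{i_l,\dots,i_s\}$. Then $\tilde v_{i_l}=(y^{(l)}_{i_l})^-$ and $\|y^{(l)}\|\lesssim\|y\|+\|\tilde v\|$. Apply Lemma 4 at each $y^{(l)}$ and use $\tilde t_{ji}-t_{ji}=O_*(\tau)$. The resulting sum telescopes to

$$|\bar m^\top v(y)-\bar m^\top\tilde v(y)|\lesssim\tau\big(\|y\|+\|\tilde v(y)\|\big).$$

For $\bar m=e$, nonnegativity of $\tilde v$ and $\tau\ll1$ give $\|\tilde v(y)\|\lesssim\|y\|$. For $\bar m=m$ we then obtain $|h(y)-m^\top\tilde v(y)|\lesssim\tau\|y\|$. Since $h$ is Lipschitz, the second assertion follows.

For the third, put

$$r_i^+=\tilde W^+e_i,\qquad r_i^-=-\tilde W^+(I+\tilde N)e_i.$$

Then $\tilde\psi(r_i^+)=\tilde g^\top r_i^+$ and $\tilde\psi(r_i^-)=\tilde g^\top r_i^-+m_i$. Let $\mathcal D$ consist of these $2s$ vectors, normalized, together with an orthonormal basis of $\ker\tilde W$ and its negative.

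For every $d$ we have $\tilde Wd=\tilde u-(I+\tilde N)\tilde v$ with $\tilde v=\tilde v(\tilde Wd)$ and some $\tilde u\ge0$. Both $\tilde u$ and $\tilde v$ are $O_*(\|d\|)$. Consequently there are $\alpha_r\ge0$ with

$$d=\sum_{r\in\mathcal D}\alpha_rr,\qquad \tilde\psi(d)=\sum_{r\in\mathcal D}\alpha_r\tilde\psi(r),\qquad \sum_{r\in\mathcal D}\alpha_r\lesssim\|d\|.$$

Together with the second assertion this proves (9). $\square$

Nonnegativity of $\tilde\psi$ on $\mathcal D$ is the tangential stationarity and normal growth condition of [13], applied to the recovered form. For piecewise linear problems the test can be made exact.

**Corollary 1 (Exact test).** *Let $\varphi$ be piecewise linear. Suppose that $x^*$ and a hidden abs-normal form of $\varphi$ are rational, with total encoding length at most a given $\ell$. Suppose also that LIKQ holds at $x^*$ and all signatures are nonredundant there. Then a number of function values polynomial in $\ell$ decides, with error probability at most $2^{-\ell}$, whether $x^*$ is a local minimizer. If it is not, they yield a descent direction.*

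*Proof.* All $W_\sigma$, all vectors $(\Sigma-L^\top)^{-1}b$, and the inactive switching variables have polynomial encoding length. The cones have at most $s2^s$ bounding hyperplanes. So a random unit vector is a $2^{\operatorname{poly}(\ell)}$-witness with probability at least $1-2^{-\ell-1}$.

If $\chi>0$, the last argument of the preceding proof, applied to the exact data and a rational basis of $\ker W$, gives a descent direction of polynomial encoding length. Hence $\chi=0$ or $\chi\ge2^{-\operatorname{poly}(\ell)}$. For a suitable $\varepsilon=2^{-\operatorname{poly}(\ell)}$, (9) shows that $\chi>0$ exactly when $\tilde\chi>\varepsilon$. In that case the best member of $\mathcal D$ is a descent direction. $\square$

## 4 Curvature and main result

### The trunk problem

The trunk problem of [13] minimizes $\varphi$ on $\mathcal M=\{x:F(x,0)=0\}$. On $\mathcal M$ all selection functions agree with $\varphi$. Its normal space at $x^*$ is $\mathcal V=\operatorname{range}W^\top$. We describe this problem through $s+1$ pieces that can be sampled.

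Let $\varphi_0=\varphi^\sigma$ belong to the witness, and let $\varphi_i$ belong to the signature $\sigma^i$ obtained by reversing $\sigma_i$. Put $G=(\varphi_i-\varphi_0)_{i=1}^s$. By (5),

$$A:=G'(x^*)=-\operatorname{diag}(m)W.$$

**Lemma 5 (Equations for the trunk).** *If $\|x-x^*\|\ll1$, then $\operatorname{dist}(x,\mathcal M)\lesssim\|G(x)\|$ and $|\varphi(x)-\varphi_0(x)|\lesssim\|G(x)\|$.*

*Proof.* Let $J=\nabla z^\sigma(x^*)$. By (W1) and (W2), the map $w\mapsto w-J^+z^\sigma(x+w)$ is a contraction of the ball $\{w\in\mathcal V:\|w\|\le2\|J^+z^\sigma(x)\|\}$ into itself. Its fixed point satisfies $x+w\in\mathcal M$ and $\|w\|\lesssim\|x-x^*\|$. Since $G(x+w)=0$,

$$G(x)=-Aw+O_*(\|x-x^*\|\,\|w\|).$$

On $\mathcal V$ we have $\|Aw\|\gtrsim\|w\|$, so $\|w\|\lesssim\|G(x)\|$. The second claim follows from $\varphi(x+w)=\varphi_0(x+w)$. $\square$

Now let $x^*$ be Clarke stationary. All selection gradients lie in $g+\mathcal V$, so $g\in\mathcal V$. This is tangential stationarity [13, Lemma 3]. Define $\lambda$ by $g+A^\top\lambda=0$, and put

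$$\mathcal L=\varphi_0+\lambda^\top G,\qquad H=\nabla^2\mathcal L(x^*).$$

For $u\in\ker A$, the number $u^\top Hu$ is the second derivative of $\varphi$ along any $C^2$ curve in $\mathcal M$ through $x^*$ with velocity $u$. So the restriction of $H$ to $\ker A$ is the projected Hessian of [13].

The Newton step in the next result follows the idea of Lewis and Wylie [18] of modelling each piece at its own reference point. Here only $s+1$ of the $2^s$ pieces are used, and the multipliers may have either sign.

**Proposition 2 (Descent parabola and Newton step).** *Let $x^*$ be Clarke stationary, and let a $\kappa$-witness be given together with a matrix $\tilde W$ such that $\|\tilde W-W\|\ll1$ up to row order. Let $x$ and $r$ be given with $\|x-x^*\|\le r\ll1$. Then $O(n^3)$ exact function values suffice for each of the following tasks.*

1. *If the projected Hessian has an eigenvalue at most $-1/\kappa$, and $t\ll1$ satisfies $r\le t^3$, compute $x'$ with $\varphi(x')\le\varphi(x)-t^2/(4\kappa)$.*
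2. *If all its eigenvalues are at least $1/\kappa$, compute $x'$ with $\|x'-x^*\|\lesssim r^2$.*

*Proof.* For $i\ge1$ put $d_i=\tilde W^+(Re-(R+1)e_i)$. At $y=Re-(R+1)e_i$ we have $v=e_i$. The vector $y+Nv$ has $i$-th component $-1$, and its other components are at least $1$. Hence all components of $W_{\sigma^i}d_i$ are $\gtrsim1$. The same holds for $i=0$ with $\sigma^0=\sigma$.

By (W1), there is $\Theta=\Lambda^c$ such that $\Sigma^iz^{\sigma^i}>0$ on $B(x+\Theta rd_i,r)$ for $r\ll1$. On this ball $\varphi=\varphi_i$. Interpolate $\varphi$ by a quadratic $q_i$ at the center and at the offsets $\pm re_k$ and $\frac r2(e_k+e_l)$, $k<l$, as is usual in derivative-free optimization [5].

At these nodes, $q_i$ differs from the second order Taylor polynomial of $\varphi_i$ at the center by $O_*(r^3)$. Their coefficients of degree $k$ therefore differ by $O_*(r^{3-k})$. Since $x$ is within $O_*(r)$ of the center,

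$$\nabla^k(q_i-\varphi_i)(x)=O_*(r^{3-k}),\qquad k=0,1,2.$$

This takes $(s+1)(n+1)(n+2)/2$ evaluations. Put

$$\hat G=(q_i-q_0)_{i=1}^s,\quad \hat A=\hat G'(x),\quad \hat\lambda=-(\hat A^+)^\top\nabla q_0(x),\quad \hat H=\nabla^2(q_0+\hat\lambda^\top\hat G).$$

Then $\hat A$, $\hat\lambda$ and $\hat H$ differ from $A$, $\lambda$ and $H$ by $O_*(r)$.

For the first task, let $u$ minimize $u^\top\hat Hu$ over the unit vectors of $\ker\hat A$. Then $Au=O_*(r)$ and $u^\top Hu\le-1/\kappa+O_*(r)$. As in [13, Proposition 3], follow a parabola to

$$x'=x+tu-\tfrac12t^2\hat A^+\hat G''[u,u].$$

Taylor expansion at $x^*$ and $r\le t^3$ give $G(x')=O_*(t^3)$. By Lemma 5 and $\nabla\mathcal L(x^*)=0$,

$$\varphi(x')=\mathcal L(x')+O_*(t^3)\le\varphi(x^*)-\frac{t^2}{2\kappa}+O_*(t^3).$$

Since $\varphi(x)=\varphi(x^*)+O_*(t^3)$, the claim follows.

For the second task, solve

$$\begin{bmatrix}\hat H&\hat A^\top\\ \hat A&0\end{bmatrix}\begin{bmatrix}x'-x\\ \lambda'\end{bmatrix}=-\begin{bmatrix}\nabla q_0(x)\\ \hat G(x)\end{bmatrix}.$$

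The inverse of this matrix is $O_*(1)$, because the same holds for $H$, $A^+$ and the inverse projected Hessian. By Taylor expansion, the pair $(x',\lambda')=(x^*,\lambda)$ leaves a residual $O_*(r^2)$. Hence $x'-x^*=O_*(r^2)$. $\square$

### Globalization

A point $x$ is *$\delta$-stationary* if the convex hull of the Clarke gradients on $B(x,\delta)$ contains a vector of norm at most $\delta$. The following assumption plays the role of the strict saddle property in [9].

**Definition 2 (Nondegeneracy).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $x_0$ be a starting point, and put $\Omega=\{x:\varphi(x)\le\varphi(x_0)+1\}$. We call the problem $(\kappa,p)$-nondegenerate if the following hold.*

- *(N1) We have $\varphi(x_0)-\inf\varphi\le\kappa$, and $\varphi$ is $\kappa$-Lipschitz on $B(x,1)$ for each $x\in\Omega$.*
- *(N2) For $0<\delta\le1/\kappa$, each $\delta$-stationary point in $\Omega$ lies within $\kappa\delta$ of a Clarke stationary point in $\Omega$.*
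- *(N3) At each Clarke stationary $x^*\in\Omega$, a random unit vector is, with probability at least $p$, a $\kappa$-witness with a representation for which one of these alternatives holds:*
  - *(a) $\chi\ge1/\kappa$;*
  - *(b) the projected Hessian has an eigenvalue at most $-1/\kappa$;*
  - *(c) $\varphi(x)\ge\varphi(x^*)+\|x-x^*\|^2/\kappa$ on $B(x^*,1/\kappa)$.*

**Proposition 3 (Local minimizers from function values).** *There is a randomized algorithm that receives $n,\kappa,p,x_0$, a number $\beta\in(0,\frac12]$, and exact values of $\varphi$, and has the following property. If the problem is $(\kappa,p)$-nondegenerate, then with probability at least $1-\beta$ it enters a final phase after at most*

$$p^{-1}(n\kappa)^c\log(1/\beta)$$

*evaluations, and this phase generates points $x_1,x_2,\dots$ with*

$$\|x_k-x^*\|\le2^{-2^{k-1}}$$

*for a strict local minimizer $x^*$. Each of these points costs $O(p^{-1}n^3\log(n\kappa/\beta))$ evaluations.*

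*Proof.* Choose $t\ll1$, then $\varepsilon\ll1$, and then $r_0\le t^3$, each a fixed negative power of $\Lambda$. Take $r_0$ small enough for Propositions 1 and 2. Let $C=\Lambda^c\ge\kappa^2$ bound the factor in Proposition 2(2), and require $Cr_0\le\frac12$. Put $\delta=r_0/\kappa$.

Let $\varphi_\delta(x)$ be the mean of $\varphi$ over $B(x,\delta)$. Its gradient is the mean of $\nabla\varphi$ over this ball. By the divergence theorem, as in [8, 19],

$$\nabla\varphi_\delta(x)=\frac n\delta\,\mathbb E\big[(\varphi(x+\delta u)-\varphi(x))\,u\big] \tag{10}$$

for a random unit vector $u$. For $x\in\Omega$, each sample in (10) has norm at most $\Lambda$, and $\nabla\varphi_\delta$ is $(\Lambda/\delta)$-Lipschitz on $B(x,\frac12)$. The algorithm has three steps.

1. Estimate $\nabla\varphi_\delta(x)$ by a sample mean $\bar g$ with error at most $\delta/4$. If $\|\bar g\|>3\delta/4$, replace $x$ by $x-(\delta/\Lambda)\bar g$ and repeat this step.

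2. Perform $\lceil cp^{-1}\log(\Lambda/\beta)\rceil$ independent trials. Each draws a random $d_0$ and runs the procedures of Proposition 1 and Proposition 2(1) with $r=r_0$. A procedure is abandoned if it exceeds its evaluation bound or meets an undefined operation. The candidates of a trial are the points $x+td$ with $d\in\mathcal D$ and the parabola point, as far as they are defined. If some candidate lowers $\varphi$ by at least $t^2/(4\kappa)$, move there and return to Step 1.

3. Otherwise, use the matrix $\tilde W$ of each trial to run Newton steps from $x$, with radii $r_{k+1}=Cr_k^2$. Among the $k$-th iterates that are defined and lie in $B(x,1/(2\kappa))$, let $x_k$ be one with the least function value.

A move in Step 1 has length at most $\delta$. It lowers $\varphi_\delta$ by at least

$$\frac\delta\Lambda\Big(\tfrac12\|\bar g\|^2-\tfrac\delta4\|\bar g\|\Big)\ge\frac{\delta}{6\Lambda}\|\bar g\|^2\gtrsim1.$$

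Within distance $\frac12$ of $\Omega$ we have $|\varphi-\varphi_\delta|\le\kappa\delta=r_0$. So a move in Step 2 lowers $\varphi_\delta$ by at least $t^2/(4\kappa)-2r_0\gtrsim1$. By induction, the current point always satisfies $\varphi(x)\le\varphi(x_0)+2r_0$ and lies in $\Omega$.

By (N1), there are at most $\Lambda^c$ moves. By Hoeffding's inequality, $\Lambda^c\log(1/\beta)$ samples per estimate make all gradient estimates accurate with probability at least $1-\beta/2$.

Whenever Step 2 is entered, $x$ is $\delta$-stationary. By (N2) it lies within $r_0$ of a Clarke stationary point $x^*\in\Omega$. Call a trial *good* if $d_0$ is as in (N3) and Proposition 1 succeeds. This has probability at least $p/2$. With probability at least $1-\beta/2$, every execution of Step 2 therefore contains a good trial.

Consider such a trial. In case (a), inequality (9) provides $d\in\mathcal D$ with $-\psi(d)\gtrsim1$. Lemma 2 then gives

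$$\varphi(x+td)-\varphi(x)=t\psi(d)+O_*(t^2)\le-\frac{t^2}{4\kappa}.$$

In case (b), the parabola point achieves the same decrease. So Step 3 is reached only in case (c), where $x^*$ is a strict local minimizer.

Restricting (c) to $\mathcal M$ shows that all eigenvalues of the projected Hessian are at least $2/\kappa$. By Proposition 2(2), the $k$-th iterate of the good trial lies within $r_k$ of $x^*$. Hence $\varphi(x_k)\le\varphi(x^*)+\kappa r_k$. Since $x_k\in B(x^*,1/\kappa)$, condition (c) gives

$$\|x_k-x^*\|^2\le\kappa^2r_k\le Cr_k\le2^{-2^k}.$$

The evaluation counts follow from Propositions 1 and 2. $\square$

### Genericity of the assumptions

The use of Sard's theorem below is standard. Compare [2] for LIKQ and [16] for complementarity constraints.

**Proposition 4 (Generic nondegeneracy).** *Let $F$ and $f$ be $C^\infty$, with any number of switching variables, and consider*

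$$z=F(x,|z|)+\bar c,\qquad \varphi(x)=f(x,|z|)+\bar a^\top x+\bar b^\top|z|.$$

*For almost all $(\bar a,\bar b,\bar c)$ the following holds. For every $x_0$ with compact $\Omega$, the problem is $(\kappa,\frac12)$-nondegenerate for some finite $\kappa$.*

*Proof.* Fix one of the finitely many sign patterns of $z$, with zero set $\alpha$. Eliminate the variables outside $\alpha$ using their signs. In the reduced functions $\check F$ and $\check f$, the parameters $\bar c_\alpha$, $\bar a$ and $\bar b_\alpha$ occur only in the displayed additive terms. Fix the other parameters.

By Sard's theorem, zero is a regular value of $\check F(\cdot,0)$ for almost all $\bar c_\alpha$. This gives LIKQ at all points with this sign pattern. For almost all $\bar a$, the restriction of $\check f(\cdot,0)$ to $\mathcal M$ is a Morse function [14, Section 1.7]. It then has countably many critical points, all with nonsingular projected Hessian.

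These points, their matrices $L$, and their multipliers $\lambda$, defined here by $a+Z^\top\lambda=0$, do not depend on $\bar b_\alpha$. Each of the numbers

$$\big((\Sigma-L^\top)^{-1}b\big)_i,\qquad b_i+(L^\top\lambda)_i\pm\lambda_i \tag{11}$$

is a nonconstant affine function of $\bar b_\alpha$. For almost all $\bar b_\alpha$ none of them vanishes. The exceptional parameter set is a countable union of compact sets, so Fubini's theorem shows that it has measure zero.

Fix parameters outside this set, and let $x^*$ be Clarke stationary. It is then one of the critical points above. By (11), all signatures are nonredundant, so a random direction is a $\kappa$-witness with probability tending to one as $\kappa\to\infty$.

If the normal growth condition $b+L^\top\lambda\ge|\lambda|$ fails, then $\chi>0$ by [13, Proposition 2]. Otherwise it holds strictly by (11), and the projected Hessian either has a negative eigenvalue or is positive definite. In the last case each branch problem of [13, Section 3] satisfies the classical second order sufficient condition, which implies quadratic growth. So (a), (b) or (c) holds for large $\kappa$.

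Next we show that $\|x-x^*\|=O(\delta)$ for $\delta$-stationary points $x$ near $x^*$ and small $\delta$. In this argument the constants may depend on the problem.

Suppose an active $z_i$ has a constant nonzero sign $\sigma_i$ on $B(x,\delta)$. Choose $d$ with $Zd=(\sigma_iI-L)e_i$, so that $\zeta=\sigma_ie_i$ in (3). Every signature $\sigma'$ with $\sigma'_i=\sigma_i$ satisfies

$$g_{\sigma'}^\top d=\psi(d)=b_i+(L^\top\lambda)_i-\sigma_i\lambda_i\ne0.$$

By continuity, all Clarke gradients on $B(x,\delta)$ have inner product with $d$ close to this number. This contradicts $\delta$-stationarity.

Thus each active $z_i$ vanishes somewhere on $B(x,\delta)$. Hence $\check F(x,0)=O(\delta)$, and by LIKQ there is $x'\in\mathcal M$ with $\|x-x'\|=O(\delta)$. All selection functions agree on $\mathcal M$, so their gradients at $x'$ have the same tangential component, namely the gradient of $\varphi|_{\mathcal M}$. By $\delta$-stationarity this component is $O(\delta)$. Since the projected Hessian is nonsingular, $\|x'-x^*\|=O(\delta)$, as claimed.

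In particular, Clarke stationary points are isolated, and $\Omega$ contains finitely many. This gives (N3). As $\delta\to0$, all limits of $\delta$-stationary points in $\Omega$ are Clarke stationary. So the local estimate and compactness give (N2). Compactness also gives (N1). $\square$

### Application to the Nesterov variant

**Lemma 6 (Leaving the spurious points of (1)).** *At each nonminimal Clarke stationary point of (1), a random unit vector is a descent direction with probability at most $n^{n/2}(4/7)^{n(n-1)/2}$. With a random $d_0$, Proposition 1 finds a descent direction with probability at least $1-2^{-n}$ from $O(n^3)$ function values, each accurate to $O(n)$ bits.*

*Proof.* At such a point, $x^*_i=0$ for exactly one $i<n$, and $x^*_{j+1}=2|x^*_j|-1$ for all $j$ [15]. The inactive switching variables are nonzero multiples of $2^{-n}$. The linearization is

$$\psi(d)=-\tfrac14d_1+\sum_{j=1}^{n-1}|\zeta_j|,$$

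where $\zeta_0=d_i$, $\zeta_i=d_{i+1}-2|\zeta_0|$, and $\zeta_j=d_{j+1}-2\operatorname{sgn}(x_j^*)d_j$ otherwise.

If $\psi(d)<0$, then $|\zeta_j|<|d_1|/4$ for $j\ge1$. By induction $|d_{j+1}|\ge\frac74|d_j|$, and so $|d_j|\le(4/7)^{n-j}|d_n|$. For a standard normal $d$, conditioning on $d_n$ bounds the probability of this event by $(4/7)^{n(n-1)/2}\,\mathbb E|d_n|^{n-1}$. This proves the first claim.

For every $\sigma$, the components of $(\Sigma-L^\top)^{-1}b$ have modulus $1$ or $2$. Each $W_\sigma$ is a nonsingular integer matrix of norm at most $4$, so $\|W_\sigma^{-1}\|\le4^n$. A union bound over their $n2^n$ rows shows that a random unit vector is a $2^{O(n)}$-witness with probability at least $1-2^{-n-1}$.

The direction with $d_1=1$ and $\zeta_1=\dots=\zeta_{n-1}=0$ shows $\chi\ge2^{-n-2}$. So Proposition 1 applies with $\log(\Lambda/\varepsilon)=O(n)$. $\square$

### Necessity of the assumptions

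If no witness is supplied, but a random direction is one with probability $p$, then $O(1/p)$ repetitions of Proposition 1 include a successful run with high constant probability. Proposed descent directions can be checked by evaluation. The factor $1/p$ in this local test is unavoidable, and so is a qualification such as LIKQ. The proofs use the familiar device of hiding a narrow cone.

**Proposition 5 (Lower bounds).** *Let $n\ge2$. Consider randomized algorithms that decide from function values, with error probability at most $1/3$, whether the origin is a local minimizer.*

1. *For $0<p<\frac12$, at least $1/(3p)$ evaluations are needed on piecewise linear forms that satisfy LIKQ and whose nonredundant cones cover at least a fraction $p$ of the sphere.*
2. *Without LIKQ, at least $2^n/3$ evaluations are needed on forms with $O(n)$ switching variables, even if the function is known to equal $\|d\|_1$ on all orthants but one.*

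*Proof.* For $M>0$ consider

$$\psi(d)=-\max\Big(0,\;d_n-M\sum_{i<n}|d_i|\Big),$$

with $\zeta_i=d_i$ for $i<n$ and $\zeta_n=d_n-M\sum_{i<n}|\zeta_i|$. LIKQ holds. The components of $(\Sigma-L^\top)^{-1}b$ are $\sigma_iM(1+\sigma_n)/2$ for $i<n$, and $-\sigma_n/2$. So the nonredundant cones make up the set $\{\zeta_n\ge0\}$. Choose $M$ so that it covers the fraction $p$ of the sphere, and apply a uniformly random rotation.

The zero function, with $s=0$, also belongs to the class. A run with $q$ evaluations on the zero function meets the rotated set $\{\psi<0\}$ with probability at most $qp$. Otherwise the runs on the two functions coincide. Hence $qp\ge1/3$.

For the second claim, compare $\|d\|_1$ with $\|d\|_1-(n+1)\max(0,\min_i\sigma_id_i)$ for a random $\sigma\in\{-1,1\}^n$. The latter function is negative at $d=\sigma$, and each evaluation reveals a difference with probability at most $2^{-n}$. $\square$

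Already for $M=1$, the fraction $p$ in the first example is exponentially small in $n$.

## 5 Summary and Outlook

Under LIKQ, one direction inside a nonredundant cone gives access to the whole piecewise linearization. The walls of that cone can be located by a randomized membership test. Evaluations involving at most three walls at a time then determine all $2^s$ pieces. The number of evaluations is polynomial in the dimension and logarithmic in the condition number, whatever the switching depth.

The same walls lead to $s+1$ smooth pieces that describe the trunk problem. In this way the descent directions and descent parabolas of [13], and a Newton step, all become available from function values. For nondegenerate problems they combine into a method that converges globally with high probability, and R-quadratically, to a strict local minimizer.

These are complexity results. We have not optimized the exponents $c$ or tested the methods numerically. The global bound is polynomial in $\kappa$, which may be exponential in $n$. For (1), we have therefore bounded only the cost of leaving one stationary point by a polynomial in $n$, not the cost of the entire minimization. The algorithms also take LIKQ as a promise, and the second example in Proposition 5 shows that polynomially many evaluations cannot verify it.

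Two questions suggest themselves. One is whether secant updates of the $s+1$ pieces can lower the cost of the final phase while keeping a superlinear rate. The other is whether the reconstruction extends to forms whose active Jacobian has a bounded rank deficiency.
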